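# How Far Is Multiserver SRPT from Optimal? Sharp Rates in Light Traffic and at Fixed Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiserver SRPT does not minimize mean response time in the M/G/k queue with known job sizes, and existing lower bounds leave a wide region below it in which the optimum could lie. We determine the size of its optimality gap in two regimes.

First, fix $k\ge2$ and a job size distribution with a bounded density and a finite exponential moment. As the load $\rho$ tends to $0$, the gap is asymptotic to $c\,\rho^{2k+k/(k-1)}$, with $c>0$ explicit. The exponent is not an integer when $k\ge3$.

Second, fix $\rho<1$ and let $k\to\infty$, with unit-speed servers. The largest gap over all job size distributions of mean one has order exactly $k^{-3/2}\theta^2$, where $\theta=(\rho e^{1-\rho})^k$. The upper estimate holds for every $k$. It also shows that an elementary Poisson lower bound closes at least a fraction $1-\theta$ of the distance from the mean service time to the response time of SRPT.

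## 1. Introduction

With one server and known job sizes, Shortest Remaining Processing Time (SRPT) minimizes mean response time [13]. With $k$ servers, its analogue SRPT-$k$ is optimal in heavy traffic under mild tail conditions [7, 14]. It can nevertheless be beaten at every load [6].

Wang and Grosof [16] therefore study the *uncertainty region*, the interval between the best lower bound and the response time of SRPT-$k$. Their lower bounds remove up to about 60% of this region in examples with at most five servers, while the best known policy removes about 3% from the other end. These figures do not show how much of the remainder is slack in the bounds and how much is real. This leads to the following question.

> *As congestion becomes rare, at what order does the optimum separate from SRPT-$k$?*

Congestion becomes rare when the load is small, and also at any fixed load when there are many servers. We answer the question in both cases.

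### 1.1 Challenges

The gap is far smaller than the waiting time itself. In light traffic the waiting time has order $\rho^k$, and we find that the gap has smaller order than $\rho^{2k+1}$. Comparisons with a pooled single server cannot resolve such a difference.

A lower bound must also cover policies that prepare their opportunities. Such a policy accepts small losses in order to reach the rare states where deviating from SRPT-$k$ pays.

### 1.2 Our contributions

- We bound the gap for every $k$, every load, and every job size distribution with finite mean (Theorem 4.1).
- We show that, at each fixed load, deterministic job sizes attain this bound up to a constant factor as $k\to\infty$ (Theorem 4.2).
- We find the exact light-traffic asymptotics of the gap, including the constant, for distributions with a bounded density and a finite exponential moment (Theorem 4.3).

### 1.3 Improvement upon prior results

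The general bound in [14, 9] on the gap in mean number of jobs is about $3.775(k-1)\log\frac1{1-\rho}$. At $k=10$ and $\rho=0.5$ this exceeds 23 jobs. Our bound there is below $0.002$ jobs.

The MixEx bound of [16] closes none of the uncertainty region when $\rho\le1-1/k$. On this range the Poisson bound closes at least a fraction $1-\theta$, for every distribution. For small $k$ and $\rho$ near $1$ the bounds of [16] remain better, and one should take the maximum.

### 1.4 Outline of paper

Sections 2–4 give prior work, the model, and the main results. Sections 5 and 6 prove the fixed-load results. Sections 7 and 8 prove the light-traffic result. Section 9 gives numerical values.

## 2. Prior Work

### 2.1 Bounds for multiserver scheduling

The analyses in [7, 14, 9] compare SRPT-$k$, or the Gittins policy, with a pooled single server. Wang and Grosof [16] obtain stronger lower bounds from an auxiliary increasing-speed queue. They design test functions by solving differential equations, and we use that idea in Section 5.

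Wierman, Harchol-Balter and Osogami [17] bound single-server SRPT in terms of the load and the mean job size. Dong and Ibrahim [5] study SRPT with many servers in overload, with abandonment.

### 2.2 Improving on SRPT-k

The closest work is that of Grosof and Hurtado-Lange [6]. Their SEK policy acts when $k+1$ jobs are present and $k$ of them are nearly finished. It then serves the largest job in place of the second largest. They prove that a modified version strictly improves on SRPT-$k$, but they do not bound the possible improvement from above.

Both of our improving policies use their idea of delaying a nearly finished or slightly shorter job for the benefit of a longer one. Theorem 4.3 shows that their deviation, suitably timed, captures the whole gap to leading order. Offline preemptive scheduling of equal-length jobs is solved in [8, 1].

### 2.3 Tools

Comparison with an infinite-server queue is classical. We use the classical formula for the M/D/k queue [4, 12, 15] and the workload vector of Kiefer and Wolfowitz [11]. Section 7 uses infinitesimal perturbation analysis [3] and the principle of policy improvement [10]. Light-traffic limits for multiserver FCFS queues go back to [2].

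## 3. Model

Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S>0$, have finite mean, and are known on arrival. There are $k$ servers of speed one. (In [16] the servers have speed $1/k$, which multiplies response times by $k$.) Put
$$a=\lambda E[S],\qquad \rho=a/k<1,\qquad \theta=(\rho e^{1-\rho})^k<1 .$$
Write $\bar F(r)=P(S>r)$ and $v(r)=\lambda\int_0^r\bar F\le a$. We write $\mathrm{Poi}(u)$ for a Poisson variable of mean $u$.

A *policy* does not see future arrivals. It may preempt and share servers, subject to serving each job at rate at most one. The system starts empty, and $N(t)$ is the number of jobs present. Following Little's law, define
$$E[T^\pi]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[N(s)]\,ds,\qquad E[T^{\rm OPT}]=\inf_\pi E[T^\pi].$$
The *gap* is $\mathcal G=E[T^{\text{SRPT-}k}]-E[T^{\rm OPT}]$.

List the remaining sizes as $r_1\ge\dots\ge r_N$, and call $i$ the *rank* of the job with remaining size $r_i$. Put $m=(N-k)^+$. SRPT-$k$ serves the ranks above $m$, and ranks $1,\dots,m$ wait.

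Finally, define
$$q_n=\frac1nE\big[(\mathrm{Poi}(na)-nk)^+\big],\qquad g=\sum_{n\ge1}q_n .$$
Let $M$ be the all-time maximum of the random walk from $0$ with steps $\mathrm{Poi}(a)-k$. We use two classical facts [4, 12, 15]. First, $E[M]=g$. Second, $M$ has the law of the stationary number of waiting jobs in the FCFS M/D/k queue.

## 4. Main Results

**Theorem 4.1.** *For every $k$, every $\rho<1$, and every $S$ with finite mean,*
$$E[S]+\frac{q_1}\lambda\le E[T^{\rm OPT}]\le E[T^{\text{SRPT-}k}]\le E[S]+\frac g\lambda .$$
*Moreover, $q_1\ge(1-\theta)g$ and*
$$\mathcal G\le\frac{\theta^2\,E[S]}{4\sqrt\pi\,k^{3/2}(1-\rho)^2(1-\theta)} .$$

The proof is in Section 5. In the terminology of [16], the Poisson bound $E[S]+q_1/\lambda$ has Uncertainty Improvement Ratio (UIR) at least $1-\theta$ relative to the lower bound $E[S]$.

**Theorem 4.2.** *Fix $\rho\in(0,1)$. There is $c_\rho>0$ such that, for deterministic job sizes and all large $k$,*
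$$\mathcal G\ge c_\rho\,k^{-3/2}\theta^2E[S].$$
*Hence $\sup_S\mathcal G/E[S]=\Theta(k^{-3/2}\theta^2)$ as $k\to\infty$.*

The proof is in Section 6. For the next theorem, put
$$\gamma=2k+\frac k{k-1},\qquad \psi(x)=\max_{x\le t\le1}(t-x)(1-t^{k-1}),\qquad I_k=\int_0^1\psi(x)\frac{x^{k-2}}{(k-2)!}\,dx .$$

**Theorem 4.3.** *Fix $k\ge2$. Suppose $S$ has a bounded density $f$, and $E[e^{sS}]<\infty$ for some $s>0$. Then*
$$\lim_{\rho\to0}\frac{\mathcal G}{\rho^\gamma}=\frac{k^{2k}I_k}{k!}\int_0^\infty\mu(r)F_e(r)^\gamma\,dr\in(0,\infty),$$
*where*
$$F_e(r)=\frac1{E[S]}\int_0^r\bar F,\qquad \mu(r)=f(r)\int_0^r\bar F^k+\bar F(r)\big(1-\bar F(r)^k\big).$$

The proof is in Section 8. The exponents for $k=2,3,4$ are $6$, $15/2$ and $28/3$. For two servers and exponential sizes, $\mathcal G\sim\frac5{36}\rho^6E[S]$.

### 4.1 Proof outline

Theorem 4.1 places the optimal mean number of waiting jobs between the first term of the M/D/k series and its sum. The gap is therefore at most of the order of the second term. Theorem 4.2 recovers a constant fraction of that term by moving consecutive completion times closer together.

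For Theorem 4.3, consider a state with $k+1$ jobs. Delaying the largest job harms another job if $k$ larger jobs arrive before it finishes, which has probability of order $\lambda^k$. Delaying the second largest needs only $k-1$ such arrivals, which has probability of order $(\lambda r_2)^{k-1}$.

A deviation therefore pays when $r_2$ is of order $\lambda^{1/(k-1)}$ or less. This is the source of the fractional exponent. Most of the proof shows that no other deviation matters, even if the policy prepares for it.

## 5. Bounding the Gap at Every Load

### 5.1 The lower bound

**Lemma 5.1.** *Every policy satisfies $E[T^\pi]\ge E[S]+q_1/\lambda$.*

*Proof.* Assume $E[T^\pi]<\infty$, so that $E[N(t)]$ is bounded along a sequence $t\to\infty$. For any $x$, the work left at time $t$ is at most $xN(t)$ plus the total size of all arrivals larger than $x$. Its mean is therefore $o(t)$ along the sequence, and the average total service rate tends to $a$.

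Now $N$ is at least the total service rate plus $(N-k)^+$. Also $N\ge N^\infty$, the count in an infinite-server queue with the same arrivals. Since $E[(N^\infty(t)-k)^+]\to q_1$, the claim follows. ∎

### 5.2 The upper bound

Consider the walk with steps $\mathrm{Poi}(a)-k$. Let $\kappa(i)$ be its expected number of steps from $i$ to $(-\infty,0]$, with $\kappa(i)=0$ for $i\le0$. The function $\kappa$ is nondecreasing, is at least $1$ for $i\ge1$, and grows at most linearly by Wald's identity.

For $i\ge1$, define $\varphi_i(u)=E[\kappa(i-k+\mathrm{Poi}(u))]$. Then
$$\varphi_i'=\varphi_{i+1}-\varphi_i\ge0,\qquad \varphi_i(0)=\kappa(i-k),\qquad \varphi_i(a)=\kappa(i)-1. \tag{5.1}$$

**Lemma 5.2.** $\int_0^a\varphi_1=g$.

*Proof.* Let $A\sim\mathrm{Poi}(a)$ be independent of $M$. Since $M$ has the law of $(M+A-k)^+$, for $j\ge1$,
$$P(M\ge j)=P(A\ge k+j)+\sum_{i\ge1}P(M\ge i)\,P(i+A-k=j).$$
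Multiply by $\kappa(j)$ and sum over $j$. The sums converge because $M$ has an exponential tail. By the last identity in (5.1), we get $E[M]=\sum_j\kappa(j)P(A\ge k+j)$.

This equals $\int_0^a\varphi_1$, because $P(A\ge k+j)=\int_0^aP(\mathrm{Poi}(u)=k+j-1)\,du$. ∎

**Lemma 5.3.** $E[T^{\text{SRPT-}k}]\le E[S]+g/\lambda$.

*Proof.* Use the test function
$$H=\sum_{i\le N}\int_0^{r_i}\big(1+\varphi_i(v(y))\big)\,dy .$$
Let $n(y)$ count the jobs with remaining size above $y$. An arrival of size $s$ adds $\int_0^s\big(1+\varphi_{n(y)+1}(v(y))\big)dy$ to $H$.

By (5.1), $\varphi_{n(y)+1}=\varphi_1+\sum_i\mathbf 1\{y<r_i\}\varphi_i'$. Arrivals therefore contribute drift
$$a+g+\sum_{i\le N}\big(\varphi_i(v(r_i))-\varphi_i(0)\big).$$
Service contributes $-\sum_{i>m}\big(1+\varphi_i(v(r_i))\big)$. By (5.1) again, $\sum_{i\le N}\varphi_i(0)=m+\sum_{i\le m}\varphi_i(a)$. The total drift is thus
$$a+g-N-\sum_{i\le m}\big(\varphi_i(a)-\varphi_i(v(r_i))\big)\le a+g-N .$$
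All terms are integrable on finite horizons, because $E[S]<\infty$ and the number of arrivals has all moments. Since $H$ is nonnegative and starts at $0$, Dynkin's formula gives $\int_0^tE[N]\le(a+g)t$. ∎

### 5.3 Proof of Theorem 4.1

It remains to estimate $q_n$. Put $l=nk$, and let $\Gamma_l$ be a sum of $l$ unit exponentials. Then $q_n=kE[(\rho-\Gamma_l/l)^+]$. The density of $\Gamma_l/l$ is $l\,p_l\,x^{-1}e^{-lI(x)}$, where
$$I(x)=x-1-\log x,\qquad p_l=l^le^{-l}/l! .$$
Substitute $y=I(x)-I(\rho)$ for $x<\rho$. With $\zeta(y)=(\rho-x)/(1-x)$, this gives
$$q_n=k\,p_l\,\theta^n\,E[\zeta(\Gamma_1/l)] .$$
Here $\zeta(0)=0$, and $\zeta'=(1-\rho)x/(1-x)^3$ lies in $[0,\rho/(1-\rho)^2]$. Also, $p_l$ is decreasing and is at most $(2\pi l)^{-1/2}$. Hence
$$q_{n+1}\le\theta q_n,\qquad q_2\le\frac{\rho\,\theta^2}{4\sqrt{\pi k}\,(1-\rho)^2}.$$
So $g-q_1$ is at most $\theta g$, and also at most $q_2/(1-\theta)$. Lemmas 5.1 and 5.3 complete the proof, using $1/\lambda=E[S]/(k\rho)$. ∎

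## 6. Improving on SRPT-k at a Fixed Load

In this section $S=1$, so $\lambda=a$. SRPT-$k$ coincides with FCFS, and its mean response time is $1+g/a$. Take $k$ large and put $\varepsilon=1/a$.

### 6.1 An exchange policy

Each job is booked when it arrives. Let $w_1\ge\dots\ge w_k\ge0$ be the times until the servers become free. FCFS books an arrival on $[w_k,w_k+1]$, which produces
$$w^F=(w_k+1,w_1,\dots,w_{k-1}).$$

If $w_k\ge\varepsilon$ and $w_k+1-w_1\ge2\varepsilon$, we allow an *exchange*. The new job interrupts the previous arrival during $[w_k-\varepsilon,w_k]$, and then runs on its own server during $[w_k,w_k+1-\varepsilon]$. This produces
$$w^X=(w_k+1-\varepsilon,\;w_1+\varepsilon,\;w_2,\dots,w_{k-1}).$$

Both operations keep the vector sorted and preserve $w_1\le w_k+1$. In both, the latest arrival finishes at the first coordinate, after an uninterrupted stretch of length at least $1-\varepsilon$. An exchange is therefore feasible, since $w_k-\varepsilon\in[w_1-1+\varepsilon,w_1)$. Both operations add $w_k+1$ to the total response time.

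Define
$$h(w)=\sum_{i\le k}\int_0^{w_i}\varphi_i(at)\,dt .$$
Our policy makes an exchange whenever it is allowed and $h(w^X)<h(w^F)$. Let $B(w)=h(w^F)-h(w^X)$ in that case, and let $B(w)=0$ otherwise.

**Lemma 6.1.** *The exchange policy has a stationary regime, and $\mathcal G\ge E[B(w)]$ in that regime.*

*Proof.* Put $\Phi_i(u)=\int_0^u\varphi_i$. By (5.1), $\Phi_{i+1}-\Phi_i=\varphi_i$ for $i\le k$. Also,
$$\varphi_1(a+s)=E[\varphi_{1+\mathrm{Poi}(s)}(a)]=\varphi_{k+1}(s)-1 ,$$
so Lemma 5.2 gives $\Phi_1(a+u)=g+\Phi_{k+1}(u)-u$. Therefore
$$a\big(h(w^F)-h(w)\big)=g-aw_k+\sum_{i\le k}\varphi_i(aw_i).$$
Between arrivals, $h$ decreases at the rate given by the last sum. Its drift under our policy is thus $g-aw_k-aB(w)$. As $h\ge0$, the time average of $E[w_k+B]$ is at most $g/a$.

Since $w_1\le w_k+1$ and a long gap between arrivals empties the system, the empty state has positive long-run probability. The process is therefore regenerative with finite mean cycle length. Poisson arrivals see time averages, so the mean response time is $1+E[w_k]\le1+g/a-E[B]$. ∎

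### 6.2 The value of an exchange

Put $\xi=(1-\rho)/2$.

**Lemma 6.2.** *There is $K=K(\rho)>0$ such that the following holds for all large $k$, with $\Delta=(K+2)/a$. If $\varepsilon\le w_k\le\xi$ and $w_k+1-w_1\ge\Delta$, then*
$$aB(w)\ge\tfrac12P\big(\mathrm{Poi}(a(w_k+1-\varepsilon))\ge k\big).$$

*Proof.* Put $u=a(w_k+1-\varepsilon)$, so that $a\le u\le k(1+\rho)/2$. The exchange is allowed, and $aw_1+1\le u-K$. By monotonicity, $aB(w)\ge\varphi_1(u)-\varphi_2(u-K)$.

For $n\ge k$ and large $k$, the ratio $y=(n-1)/u$ is at least a constant $y_0(\rho)>1$. If $K$ is large enough, then
$$\frac{P(\mathrm{Poi}(u-K)=n-1)}{P(\mathrm{Poi}(u)=n)}=\frac nu\Big(1-\frac Ku\Big)^{n-1}e^K\le2ye^{-K(y-1)}\le\frac12 .$$
Multiply the two probabilities by $\kappa(n-k+1)$ and sum over $n\ge k$. This gives $\varphi_2(u-K)\le\varphi_1(u)/2$. Finally, $\varphi_1(u)\ge P(\mathrm{Poi}(u)\ge k)$. ∎

### 6.3 Proof of Theorem 4.2

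Label a stationary arrival as job $0$, and let $t_j$ be the arrival time of job $j$. Consider three independent events:

1. Job $0$ finds at least three idle servers.
2. $t_1-t_0\ge\Delta$.
3. $\Gamma:=t_{k+1}-t_1$ lies in $[1-\xi,1-\Delta]$.

The mean number of idle servers is $k-a$, so the first event has probability at least $1-\rho-2/k$. The second has probability $e^{-K-2}$.

Suppose all three occur. Jobs $0,1,2$ each find an idle server, so they make no exchange. Jobs $0$ and $1$ therefore finish at $t_0+1$ and $t_1+1$.

The vector $w$ seen by an arrival records the booked completion times of the previous $k$ jobs. So job $k$ is booked to finish by $\max(t_k,t_0+1)+1\le t_1+2-\Delta$. Job $k+1$ then sees $w_k=1-\Gamma$ and $w_1\le w_k+1-\Delta$, and Lemma 6.2 applies.

Let $\Gamma'$ be an independent copy of $\Gamma$. For some $c=c(\rho)>0$, we obtain
$$aE[B]\ge c\,P\big(1-\xi\le\Gamma\le1-\Delta,\ \Gamma+\Gamma'\le2-\varepsilon\big).$$

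The sum $\Sigma=\Gamma+\Gamma'$ is independent of $\Gamma/\Sigma$, which has the $\mathrm{Beta}(k,k)$ law. For large $k$, the event above contains
$$\{2-3\Delta\le\Sigma\le2-2\Delta\}\cap\{\tfrac12-\tfrac\xi4\le\Gamma/\Sigma\le\tfrac12\}.$$
The second of these events has probability tending to $1/2$. For the first, the density of $a\Sigma$ at $2a-z$ is
$$P(\mathrm{Poi}(2a-z)=2k-1)\sim\rho^{-1}e^{z-z/\rho}\,p_{2k}\,\theta^2,$$
uniformly for bounded $z$. Since $p_{2k}\sim(4\pi k)^{-1/2}$, we get $aE[B]\ge c'\theta^2/\sqrt k$. Lemma 6.1 and Theorem 4.1 finish the proof. ∎

## 7. Delay Chains

From now on $S$ has a bounded density $f$. Fix a finite list of arrivals. Call a state *generic* if SRPT-$k$, run from that state, meets no ties and no simultaneous events. Almost surely, at almost every time, the other states lie in finitely many hyperplanes.

Start from a generic state and add a small $\varepsilon$ to $r_i$. We call this job the *carrier* of the delay. It holds its server for $\varepsilon$ longer than before. If another job was due to take over that server, that job becomes the carrier, and so on. Each carrier finishes $\varepsilon$ later, and no other completion time changes. Let $L_i$ be the number of carriers.

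A job larger than the carrier cannot finish before it. So the carrier's rank rises by one at each arrival larger than the carrier, and is otherwise constant. When the carrier finishes, its rank is $N$. If $N>k$, the next carrier has rank $N-k$; otherwise the chain ends. Hence
$$L_i=\lceil(i+J_i)/k\rceil, \tag{7.1}$$
where $J_i$ counts the arrivals that are larger than the current carrier.

Now let $\pi$ be a non-idling schedule. Let $\sigma_i\in[0,1]$ be the rate at which $r_i$ decreases, and put $u_i=1-\sigma_i$. The rate of deviation from SRPT-$k$, and its integral, are
$$d(t)=\sum_{i\le m}\sigma_i=\sum_{j>m}u_j,\qquad D(t)=\int_0^td .$$
The *$t$-hybrid* follows $\pi$ until time $t$ and SRPT-$k$ afterwards. Let $R(t)$ be its total response time.

**Lemma 7.1.**

(a) *Each sorted completion time of the $t$-hybrid is within $D(t)$ of the corresponding time under SRPT-$k$.*

(b) *$R$ is Lipschitz, and for almost every $t$,*
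$$-R'(t)=\sum_{i\le m}\sigma_iL_i-\sum_{j>m}u_jL_j .$$
*Here $(L_i)$ is an average of chain lengths from generic states arbitrarily close to the current state.*

*Proof.* Under SRPT-$k$, the sorted completion times are continuous and piecewise affine in the state. Indeed, breaking a tie either way leaves the same multiset of remaining sizes. At generic states, each partial derivative is $0$ or $1$, and the derivative of their sum with respect to $r_i$ is $L_i$.

Compare the $t$-hybrid with the $(t+\varepsilon)$-hybrid at time $t+\varepsilon$. Up to $o(\varepsilon)$, the latter has $r_i$ smaller by $\varepsilon\sigma_i$ for $i\le m$, and $r_j$ larger by $\varepsilon u_j$ for $j>m$. Integrate the derivatives along the segment between these two states, moving it slightly so that it crosses the exceptional hyperplanes finitely often. Letting $\varepsilon\to0$ gives (b).

The same computation shows that each sorted completion time changes at rate at most $d(t)$. This gives (a). ∎

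**Lemma 7.2.** *Run SRPT-$k$ on $n$ jobs with fixed arrival times and i.i.d. sizes. The probability that $p$ completion times fall in some interval of length $\eta$ is at most $n\cdot n!\,(\|f\|_\infty\eta)^{p-1}$.*

*Proof.* SRPT-$k$ coincides with the preemptive priority schedule whose priority order is its own completion order. Fix one of the $n!$ orders, and reveal the sizes in that order. Given the earlier sizes, a job's completion time increases with its own size at rate at least one. It therefore falls in a given interval of length $\eta$ with probability at most $\|f\|_\infty\eta$. Apply this to the $p-1$ jobs that follow the first job of the cluster. ∎

## 8. The Gap in Light Traffic

We work under the assumptions of Theorem 4.3, with $\lambda\to0$. We write $X\lesssim Y$ if $X\le C\log^C(1/\lambda)\,Y$, where $C$ depends only on $k$ and $S$. All estimates are uniform over policies. Note that $\gamma\le2k+2$.

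### 8.1 Reduction to one cycle

Any policy can be made non-idling without delaying any job: simulate it, and give spare capacity to jobs still present.

Define a *cycle* to be a busy period of an auxiliary unit-speed single-server queue with the same arrivals. Every non-idling policy is empty at the end of a cycle. A cycle contains $1/(1-a)$ jobs on average.

Let $\mathrm{Gain}(\pi)$ be the expected total response time in a cycle under SRPT-$k$, minus that under $\pi$. By renewal reward,
$$\mathcal G=(1-a)\sup_\pi\mathrm{Gain}(\pi). \tag{8.1}$$

Let $n(t)$ count the cycle's arrivals up to time $t$, and let $J$ count its later arrivals. Suppose the auxiliary work at time $t$ is $w$. The event $J\ge j$ requires $j$ arrivals within time $w+S_1+\dots+S_{j-1}$. Using the exponential moment, we get
$$P_t(J\ge j)\le\frac{\lambda^jE[(w+S_1+\dots+S_{j-1})^j]}{j!}\le\big(C\lambda(1+w)\big)^j, \tag{8.2}$$
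where the subscript $t$ denotes conditioning on the past.

Let $\tau$ be the first arrival time in the cycle of either its $(2k+5)$th job or a job larger than $\log^2(1/\lambda)$. Then $P(\tau<\infty)\lesssim\lambda^{2k+4}$.

The total response time in a cycle is at most its number of jobs times its length, and this product has bounded moments of every order. By Hölder's inequality, switching to SRPT-$k$ at $\tau$ changes the gain by $O(\lambda^{2k+3})$. We may therefore consider only times before $\tau$. At these times $N\le2k+4$ and $w\lesssim1$.

### 8.2 Expected chain lengths

For $m\ge1$, put $b=\lceil m/k\rceil$ and $\omega_m=\lambda^{bk+1-m}$.

**Lemma 8.1.** *The following hold before $\tau$.*

(a) *For $i\le m$, $E_t[L_i]-b\lesssim\omega_m$.*

(b) *For $j>bk$, $L_j\ge b+1$. For $m<j\le bk$ and $\ell=bk+1-j$,*
$$E_t[L_j]\ge b+(1-o(1))\,v(r_j)^\ell/\ell! .$$

(c) *Fix $c>0$. If $N=k+1$ and $r_2\le\lambda^c$, then*
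$$E_t[L_1]=1+\frac{v(r_1)^k}{k!}+o(\lambda^k),\qquad E_t[L_2]=1+(1+o(1))\frac{(\lambda r_2)^{k-1}}{(k-1)!}+o(\lambda^k).$$

*Proof.* Apart from null sets, the events used below are stable under small changes of the state. The bounds therefore apply to the averages in Lemma 7.1.

Part (a) and the first claim of (b) follow from (7.1), (8.2), and $J_i\le J$.

For the rest of (b), suppose exactly $\ell$ jobs arrive in the next $r_j$ time units. Suppose also that each one, arriving after time $s$, has size above $r_j-s$. Then job $j$ is never interrupted, and $J_j\ge\ell$. This event has probability $e^{-\lambda r_j}v(r_j)^\ell/\ell!$.

The lower bounds in (c) follow in the same way. For $L_1$, we first require that no job arrives during the initial wait $r_{k+1}$.

For the upper bounds in (c), the event $J>k$ contributes $\lesssim\lambda^{k+1}$. On $J\le k$, both chain lengths are at most $2$.

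If $J\le k$ and $L_1=2$, then all $k$ arrivals are larger than job $1$ and come before it finishes. So job $1$ waits only for the initial time $r_{k+1}$. Each arrival then comes after a time $s\le r_1+r_{k+1}$ and has size at least $r_1-s$. This has probability at most $(v(r_1)+\lambda r_{k+1})^k/k!$.

If $L_2=2$, there are two cases. If job $2$ is not interrupted, then $k-1$ jobs arrive within time $r_2$, which has probability at most $(\lambda r_2)^{k-1}/(k-1)!$. If it is interrupted, then some job arrives within time $r_2$ and $J\ge k$, which has probability $\lesssim\lambda^kr_2$. ∎

When $d>0$, let $\bar L=d^{-1}\sum_{i\le m}\sigma_iL_i$, and define $\beta_j=E_t[\bar L-L_j]$. The rates $\sigma_i$ are determined by the past, so Lemma 7.1 gives
$$\mathrm{Gain}(\pi)=E\int\sum_{j>m}u_j\beta_j\,dt. \tag{8.3}$$

### 8.3 Only one deviation matters

Suppose all $k+1$ jobs are present at the cycle's $(k+1)$th arrival. The *first phase* then runs from that arrival until the next arrival or completion.

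Fix a small $\delta>0$, depending only on $k$. For $m<j\le bk$, define
$$\eta_{m,j}=\lambda^{\frac{j-m}{bk+1-j}-\delta},\qquad Z_{m,j}=\mathbf 1\{N=k+m,\ r_j\le\eta_{m,j}\}.$$
Each $\eta_{m,j}$ is a positive power of $\lambda$. Set $Z_{m,j}=0$ for $j>bk$.

By Lemma 8.1(a,b), for small $\lambda$,
$$\beta_j\lesssim\omega_m,\qquad \beta_j\le-\omega_m\ \text{ if }Z_{m,j}=0,\qquad \beta_N\le-\tfrac12. \tag{8.4}$$
The middle inequality holds because $(\lambda\eta_{m,j})^\ell=\omega_m\lambda^{-\delta\ell}$.

**Lemma 8.2.**
$$\mathrm{Gain}(\pi)\le E\int_{\text{first phase}}\Big[u_2\big(\beta_2+o(\lambda^k)\big)-\tfrac14u_{k+1}\Big]dt+o(\lambda^\gamma).$$

*Proof.* Combine (8.4) with $Z_{m,j}\le\sigma_NZ_{m,j}+u_N$. For some $\Xi\lesssim1$, this gives
$$\sum_{j>m}u_j\beta_j\le-\omega_md-\tfrac14u_N+\Xi\,\omega_m\sum_j\sigma_NZ_{m,j}. \tag{8.5}$$
During the first phase, we keep the term $u_2\beta_2$ as it is and apply this bound only to $j\ge3$. There $d$ is replaced by $d-u_2$.

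Each job receives at most $\eta$ service while its remaining size is at most $\eta$. Hence
$$\int\sigma_NZ_{m,j}\,dt\lesssim\eta_{m,j}. \tag{8.6}$$

*Times with $n(t)>2k$.* These occur with probability $\lesssim\lambda^{2k}$. If $m\le k$, then $Z_{m,j}\ne0$ requires $m\le k-1$, so $\omega_m\le\lambda^2$.

If $m>k$, then $N$ reaches $k+m$ with probability $\lesssim\lambda^{k+m-1}$, and $\lambda^{k+m-1}\omega_m\le\lambda^{3k}\le\lambda^{2k+2}$.

By (8.6), these times contribute $\lesssim\lambda^{2k+2}\max\eta_{m,j}=o(\lambda^\gamma)$.

*Times with $n(t)\le2k$.* Here $m\le k$ and $\omega_m=\lambda^{k+1-m}$. Let $W=E\int\omega_md\,dt$, with the integral taken over these times.

Fix a triple $(n,m,j)\ne(k+1,1,2)$ with $k+m\le n\le2k$ and $m<j\le k$. Put $\eta=\eta_{m,j}$ and $p=k+m-j+1\le k$. Let $t^*$ be the first time before $\tau$ at which $n(t)=n$ and $Z_{m,j}=1$. By (8.6), the triple contributes $\lesssim\omega_m\eta\,P(t^*<\infty)$ to the last term of (8.5).

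Suppose $t^*<\infty$, and delete all later arrivals. The $t^*$-hybrid then has $p$ completions in $[t^*,t^*+\eta]$. By Lemma 7.1(a), one of the following holds.

1. SRPT-$k$, run on the first $n$ arrivals, has $p$ completions in an interval of length $3\lambda^{-\delta}\eta$.
2. $D(t^*)>\lambda^{-\delta}\eta$.

Consider case 1. The first $n$ arrivals lie within time $(2k+4)\log^2(1/\lambda)$ of the start of the cycle. This has probability $\lesssim\lambda^{n-1}$ and is independent of their sizes. By Lemma 7.2, the contribution is $\lesssim\lambda^{e-2k\delta}$, where
$$e=2k+(n-k-m)+(j-m)\Big(1+\frac m{k+1-j}\Big).$$
In every case $e>\gamma$:

- If $j-m\ge2$, then $e>2k+2$.
- If $j=m+1$ and $m\ge2$, then $e\ge2k+k/(k-m)$.
- If $(m,j)=(1,2)$, then $n\ge k+2$, so $e\ge\gamma+1$.

So for small $\delta$, the contribution of case 1 is $o(\lambda^\gamma)$.

In case 2, Markov's inequality bounds the contribution by $\lesssim\lambda^\delta\omega_mE[D(t^*);t^*<\infty]$. Consider a time $s<t^*$ at which $N=k+m'$. Reaching $t^*$ needs $(m-m')^+$ further arrivals, which has conditional probability $\lesssim\lambda^{(m-m')^+}$. Since $\omega_m\lambda^{(m-m')^+}\le\omega_{m'}$, the contribution of case 2 is $\lesssim\lambda^\delta W$.

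The terms $-\omega_md$ in (8.5) absorb this multiple of $W$, except for the part coming from $u_2$ during the first phase. That part adds $o(\lambda^k)u_2$ to the integrand. ∎

### 8.4 The first phase

No job waits before the first phase, so its initial state $r^0$ does not depend on the policy. Put
$$z=r_2^0-r_{k+1}^0,\qquad P=\frac{v(r_1^0)^k}{k!},\qquad \Psi=\max_{e\ge0}\;e\Big[P-\frac{(\lambda(z+e))^{k-1}}{(k-1)!}\Big].$$
Set $\Psi=0$ if the cycle has no first phase.

**Lemma 8.3.** $\displaystyle E[\Psi]\sim\rho^\gamma\,\frac{k^{2k}I_k}{k!}\int_0^\infty\mu(r)F_e(r)^\gamma\,dr$.

*Proof.* The $k$ arrival times after the start of the cycle have joint density $\lambda^ke^{-\lambda t_k}$, where $t_k$ is the last of them. Drop the exponential factor, which is at most $1$ and tends to $1$. Integrating over the ages of the $k$ older jobs shows that $r^0$ has density
$$\lambda^k\sum_if(r_i)\prod_{l\ne i}\bar F(r_l).$$

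Put $z_*=((k-1)!\,P)^{1/(k-1)}/\lambda$, which is $O(\lambda^{1/(k-1)})$. Then $\Psi=Pz_*\psi(z/z_*)$ for $z\le z_*$, and $\Psi=0$ otherwise.

Write $r=r_1^0$ and $y=r_{k+1}^0$. The coordinates $r_3^0,\dots,r_k^0$ occupy volume $z^{k-2}/(k-2)!$. As $z\to0$, the density divided by $\lambda^k$ converges in $L^1(dr\,dy)$ to
$$f(r)\bar F(y)^k+kf(y)\bar F(y)^{k-1}\bar F(r),\qquad y<r,$$
by continuity of translation. Its integral over $y$ is $\mu(r)$.

Substituting $z=z_*x$ and applying dominated convergence gives
$$E[\Psi]\sim I_k\int\mu(r)\,P\,(\lambda z_*)^k\,dr .$$
Finally, $P(\lambda z_*)^k=v(r)^\gamma/(k!\,k^{k/(k-1)})$ and $v(r)=k\rho F_e(r)$. ∎

The same argument gives the same asymptotics if, in the definition of $\Psi$, we add a uniform $o(\lambda^k)$ to $P$ and multiply the subtracted term by $1+o(1)$.

### 8.5 Proof of Theorem 4.3

*Upper bound.* Consider the integral in Lemma 8.2. By (8.4), times with $r_2>\eta_{1,2}$ contribute nothing positive. Let $e_1$ be the integral of $u_2$ over the remaining times of the first phase. Let $e'$ be the integral of $u_{k+1}$ over the whole phase.

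The phase lasts at most $r_{k+1}^0+e'$, and $r_2$ never increases during it. Hence $r_2\ge z+e_1-e'$ throughout the phase. Also $r_1\le r_1^0$.

Up to $e'$ of the amount $e_1$ earns $\lesssim\lambda^ke'$, which the term $-e'/4$ cancels. Let $e=(e_1-e')^+$ be what is left. By Lemma 8.1(c), it earns at most
$$e\Big[P+o(\lambda^k)-(1-o(1))\frac{(\lambda(z+e))^{k-1}}{(k-1)!}\Big].$$
Lemma 8.3 and the remark after it give $\mathrm{Gain}(\pi)\le(1+o(1))E[\Psi]$.

*Lower bound.* Let $e^*$ attain the maximum defining $\Psi$. When $e^*>0$, both $e^*$ and $z$ are $O(\lambda^{1/(k-1)})$.

Define a policy that follows SRPT-$k$ with one exception. Suppose a first phase starts before $\tau$ with $r_{k+1}^0>e^*$ and $r_1^0>z+2e^*$. Once $r_{k+1}$ has fallen to $e^*$, let rank $2$ wait in place of rank $1$ until the phase ends.

During the deviation, $r_2=z+e^*$ and $r_1\ge r_1^0-e^*>r_2$. Lemma 8.1(c) gives
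$$\beta_2=P-\frac{(\lambda(z+e^*))^{k-1}}{(k-1)!}+o(\lambda^k).$$
The deviation lasts for time $e^*$ unless an arrival ends the phase, which has probability $o(1)$. The excluded initial states carry a vanishing share of the integral in Lemma 8.3. So (8.3) gives $\mathrm{Gain}(\pi)\ge(1-o(1))E[\Psi]$.

The theorem now follows from (8.1) and Lemma 8.3. The constant is positive, and it is finite because $\int\mu=E[S]$. ∎

## 9. Numerical Results

The table evaluates Theorem 4.1. Each row holds for every job size distribution with finite mean. The last column is $(g-q_1)/(a+q_1)$, rounded up, which bounds the relative suboptimality of SRPT-$k$. In every row $\rho\le1-1/k$, so the MixEx bound of [16] equals $E[S]$.

| $k$ | $\rho$ | $q_1$ | $g$ | UIR at least | $\mathcal G/E[T^{\rm OPT}]$ at most |
|---|---|---|---|---|---|
| 2 | 0.5 | 0.104 | 0.177 | 58% | 6.7% |
| 5 | 0.5 | 0.062 | 0.077 | 80% | 0.6% |
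| 10 | 0.5 | 0.0222 | 0.0237 | 93% | 0.04% |
| 10 | 0.8 | 0.426 | 0.879 | 48% | 5.4% |
| 25 | 0.8 | 0.331 | 0.477 | 69% | 0.8% |
| 100 | 0.8 | 0.052 | 0.054 | 95% | 0.004% |

For Theorem 4.3, take $k=2$ and unit-mean exponential sizes. Then $I_2=1/12$, $\mu(r)=\frac32(e^{-r}-e^{-3r})$, and $\int\mu F_e^6=5/24$. These give the constant $5/36$.

## 10. Conclusion

When congestion is rare, almost all of the uncertainty region is slack in the lower bounds. At fixed load, the worst-case suboptimality of SRPT-$k$ has order $k^{-3/2}\theta^2$. In light traffic, for distributions with a bounded density and a finite exponential moment, it has order $\rho^{2k+k/(k-1)}$, and a single timed deviation attains it.

Two questions remain open. Theorem 4.2 identifies the worst case over distributions, but not the rate for a given nondeterministic distribution. We also do not know whether the exponent in Theorem 4.3 persists for heavy-tailed job sizes.

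## References

1. P. Baptiste, P. Brucker, M. Chrobak, C. Dürr, S. A. Kravchenko, F. Sourd. The complexity of mean flow time scheduling problems with release times. arXiv:cs/0605078.
2. D. Y. Burman, D. R. Smith. A light-traffic theorem for multi-server queues. *Mathematics of Operations Research*, 1983.
3. Y.-C. Ho, X.-R. Cao. *Perturbation Analysis of Discrete Event Dynamic Systems*. Kluwer, 1991.
4. C. D. Crommelin. Delay probability formulae when the holding times are constant. *Post Office Electrical Engineers' Journal*, 1932.
5. J. Dong, R. Ibrahim. On the SRPT scheduling discipline in many-server queues with impatient customers. arXiv:2102.05789.
6. I. Grosof, D. Hurtado-Lange. Outperforming multiserver SRPT at all loads. arXiv:2510.25963.
7. I. Grosof, Z. Scully, M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation*, 2018.
8. L. A. Herrbach, J. Y.-T. Leung. Preemptive scheduling of equal length jobs on two machines to minimize mean flow time. *Operations Research*, 1990.
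9. Y. Hong, Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.
10. R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
11. J. Kiefer, J. Wolfowitz. On the theory of queues with many servers. *Transactions of the AMS*, 1955.
12. F. Pollaczek. Über eine Aufgabe der Wahrscheinlichkeitstheorie. *Mathematische Zeitschrift*, 1930.
13. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.
14. Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.
15. F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 1956.
16. Z. Wang, I. Grosof. Novel lower bounds on M/G/k scheduling. arXiv:2502.08804.
17. A. Wierman, M. Harchol-Balter, T. Osogami. Nearly insensitive bounds on SMART scheduling. *ACM SIGMETRICS*, 2005.
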